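# Fixed-Budget Pure Exploration in Nested Logit Bandits with Unknown Nests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget identification of the best assortment under nested logit choice, a problem left open by [Fang, 2022]. The nesting tree may have any depth, and the seller knows neither the tree nor its parameters. For $N$ items, any capacity $K\ge2$ and revenue gap $\Delta$, we give an algorithm with error exponent $\Delta^2/N$, up to factors polylogarithmic in $N/\Delta$. For $K\le N/2$ and small gaps, we prove a matching lower bound that holds even when the tree is known. A second algorithm shows that, for fixed $K$, a budget nearly linear in $N$ suffices at every confidence level. We need no separation between nests and no lower bound on any model parameter.

## 1 Introduction

A seller with $N$ products and room for $K$ of them may test assortments on $T$ buyers before committing to one. Fixed-budget pure exploration asks her to minimize the probability $e_T$ of committing to a suboptimal assortment. [Fang, 2022] studied this problem under the multinomial logit (MNL) model and asked for algorithms that handle nested structures. Nests matter because MNL makes each product draw demand proportionally from all others, whereas similar products compete mostly with each other. A seller rarely knows which products her buyers regard as similar, so we treat the nests as unknown.

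Learning the nests first is too expensive. When $K=2$, a single nested pair can hide among $\binom N2$ candidates. Different trees can also produce almost identical data. Moreover, choice probabilities become arbitrarily sensitive to the preference weights as nests tighten.

We show that these difficulties cost only logarithmic factors in the minimax error exponent. Let $\Delta$ be the revenue gap between the two best assortments. Our contributions are as follows.

- We give an algorithm, FB-NL, with error exponent $\tilde\Omega(\Delta^2/N)$ for every tree and every capacity. It is not told $\Delta$ (Theorem 1).
- We give a variant that reaches error $\delta$ with budget $\tilde O(NK^7\Delta^{-2}\log(1/\delta))$ (Theorem 2).
- For $K\le N/2$ and small $\Delta$, we show that no algorithm has worst-case exponent above $O(\Delta^2/N)$, even for a known two-level tree (Theorem 3). With unknown nests and $K=2$, non-adaptive algorithms lose a further factor $N$, and singleton offers fail entirely.

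The proofs rest on three facts. Hidden similarity between items can only lower the optimal revenue. Upper bounds on all pairwise dissimilarities follow from upper bounds on about $N$ pairs. Finally, hidden similarity inside one candidate assortment can be detected by offering random halves of it.

## 2 Related Work

For MNL-bandits, [Yang, 2021; Karpov and Zhang, 2020] give gap-dependent fixed-confidence algorithms, and [Lee and Oh, 2026] treat linear utilities. [Fang, 2022] proposes a fixed-budget algorithm that offers singletons. The reduction of [Balagopalan *et al.*, 2026] turns fixed-confidence guarantees into fixed-budget ones. On MNL instances, bounds based on item-level gaps can be sharper than ours, but they do not cover nests.

With known parameters, nested logit assortment optimization is studied by [Davis *et al.*, 2014; Li *et al.*, 2015]. The closest learning result is [Chen *et al.*, 2021], which obtains regret $\tilde O(\sqrt{NT})$ for a known two-level tree without a capacity. [Benson *et al.*, 2016] recover nests from quadratically many small assortments. [Yu *et al.*, 2026] recover them from logarithmically many assortments of size about $N/2$, under a general-position assumption. We know of no earlier published pure exploration guarantee for unknown nests.

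We borrow several tools. Lemma 1 restates the demand inversion of [Berry, 1994] and the entropy representation of nested logit; see [Fosgerau *et al.*, 2020]. Corollary 1 extends an MNL monotonicity property of [Agrawal *et al.*, 2019]. Our potential function is a Hellinger version of the edge-cutting objective of [Golovin *et al.*, 2010], and the dichotomy between disagreement and consensus is in the spirit of [Hegedűs, 1995]. We also use least-element lists [Cohen, 1997] and the sampling arguments of [Clarkson, 1995; Karger *et al.*, 1995]. Detecting nests through changes in choice ratios follows [Benson *et al.*, 2016; Yu *et al.*, 2026].

## 3 Problem Setting and Preliminaries

An instance has items $[N]$, known rewards $r_j\in[0,1]$, a capacity $2\le K\le N$ and an unknown model $M$. The model consists of weights $v_j\in(0,1]$ and a rooted tree whose leaves are the items. Each internal node $u$ has a dissimilarity $\lambda_u\in(0,1]$ no larger than its parent's. This is the usual random-utility condition [McFadden, 1978]. For an assortment $A$, put

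$$G_j(A)=v_j\mathbf 1[j\in A],\qquad G_u(A)=\Big(\sum_{c\text{ child of }u}G_c(A)^{1/\lambda_u}\Big)^{\lambda_u},\qquad G=G_{\rm root}.$$

The buyer leaves with probability $P_A(0)=1/(1+G(A))$. Otherwise she walks down from the root, moving from $u$ to its child $c$ with probability $(G_c(A)/G_u(A))^{1/\lambda_u}$, and buys the leaf she reaches. This defines $P_A(j)$. MNL is the case $\lambda\equiv1$.

The revenue of $A$ is $R_M(A)=\sum_jr_jP_A(j)$. Assortments of size at most $K$ are *feasible*. Let $S_M$ be the best one and $\theta_M$ its revenue. The class $\mathcal M_\Delta$ consists of the models in which every other feasible assortment earns at most $\theta_M-\Delta$. An algorithm adaptively offers at most $T$ feasible assortments and returns $S$. Its error is $e_T=\mathbb P[S\ne S_M]$.

Throughout, $\Lambda=\log(eN/\Delta)$, and $C$ denotes an absolute constant that may change between occurrences. We write $X\lesssim Y$ for $X\le C\Lambda^CY$.

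Let $d_{jk}$ be the dissimilarity of the lowest common ancestor of $j$ and $k$, with $d_{jj}=0$. Then $d$ is an ultrametric: $d_{jk}\le\max(d_{jl},d_{lk})$. Every ultrametric with off-diagonal values in $(0,1]$ arises in this way, so we write $M=(v,d)$. A pointwise maximum of ultrametrics is an ultrametric. Define

$$\mu_j=\log v_j,\quad U=\log G,\quad x^A_j=\frac{P_A(j)}{P_A(0)},\quad B_j(t)=\{k:d_{jk}\le t\}.$$

For a vector $z\ge0$, let $z(B)=\sum_{k\in B}z_k$ and

$$g_j(z)=\exp\int_0^1\log z(B_j(t))\,dt.$$

Decorated symbols refer to the decorated model, so $v',d',B',x'$ belong to $M'$.

**Lemma 1.** *Let $j\in A$.*

*(a) $g_j(x^A)=v_j$.*

*(b) $\log x^A_j=\mu_j-\int_0^1[U(A\cap B_j(t))-\mu_j]\,t^{-2}dt$. Hence $x_j^A\le v_j$, and $x^A_j$, $P_A(j)$ and $x^A_j/G(A)$ can only fall as $A$ grows.*

*(c) If $B$ is a ball containing $j$, then $x^A_j/x^A(B)=x_j^{A\cap B}/G(A\cap B)$.*

*(d) Let $p$ be a distribution on $A$ and $q=x^A/G(A)$. Let $p_t,q_t$ be the induced distributions on balls of radius $t$. With $H$ denoting entropy,*

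$$U(A)=\langle p,\mu\rangle+\int_0^1H(p_t)\,dt+\int_0^1\mathrm{KL}(p_t\|q_t)\,dt.$$

*In particular, $U(A)$ is the maximum over $p$ of the sum of the first two terms.*

*Proof.* As $t$ grows, $U(A\cap B_j(t))$ rises from $\mu_j$ to $U(A)$, and $\log x^A(B_j(t))$ rises from $\log x_j^A$ to $U(A)$. When the first jumps by $s_t$, the second jumps by $s_t/t$. Thus $\log g_j(x^A)=U(A)-\sum_ts_t=\mu_j$, and $\log x_j^A=\mu_j-\sum_ts_t(1/t-1)$. These are (a) and (b). Part (c) follows from the buyer's walk. Part (d) is the logarithm of (a), averaged over $j\sim p$. □

By (b), if $j\neq k$ are in $A$ and $d_{jk}\le t\le1$, then

$$x_j^A\le v_k(v_j/v_k)^{1/t}.\tag{1}$$

For an unordered pair with $v_j\le v_k$, define

$$\phi_{jk}(t)=v_k(v_j/v_k)^{1/t},\qquad \omega_{jk}(t)=v_j^{-1/2}+t\,\phi_{jk}(t)^{-1/2}.$$

Moving $\mu_j$ and $\mu_k$ by $O(t)$ changes $\omega_{jk}(t)$ by a bounded factor. Let $h_A(M,M')=\|\sqrt{P_A}-\sqrt{P'_A}\|_2$ be the Hellinger distance, and put $D_{jk}^2=h_{\{j\}}^2+h_{\{k\}}^2+h_{\{j,k\}}^2$.

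**Lemma 2.** *We have $|\sqrt{v_j}-\sqrt{v'_j}|\le Ch_{\{j\}}$. For $0<t\le d_{jk}$,*

$$t-d'_{jk}\le C\,D_{jk}(M,M')\,\omega_{jk}(t).$$

*Proof.* Let $v_j\le v_k$, and write $x_j,G,d,D$ for the quantities of the pair $\{j,k\}$. The no-purchase probability on singletons and pairs is at least $1/3$. This gives the first claim, and shows that $\sqrt{x_j}$ and $\sqrt G$ differ by at most $CD$ between the models.

Note that $\phi_{jk}(t)/2\le x_j\le v_j\le G$. The second claim is trivial unless $d'<t$ and $D$ is at most a small constant times $\sqrt{x_j}$. In that case put $\ell=\log(G/x_j)\ge\log2$. Lemma 1(a) gives $d\ell=\log(G/v_j)$, and likewise for $M'$. Hence

$$(d-d')\ell=(d\ell-d'\ell')+d'(\ell'-\ell)\le CD\big(v_j^{-1/2}+t\,x_j^{-1/2}\big).\qquad\square$$

## 4 Algorithmic Framework

MNL algorithms are built on the advantage scores $(r_j-\theta)v_j$. We begin with their counterpart for arbitrary trees.

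Call a nonempty set $S$ *stable* in $M$ if none of its subsets earns more. For such a set, put $\theta=R_M(S)$, $a_j=r_j-\theta$ and $x=x^S$. For every model $M'$ and assortment $A$,

$$\theta-\langle a,x'^A\rangle=(\theta-R_{M'}(A))/P'_A(0).\tag{2}$$

**Lemma 3 (advantage scores).** *If $S$ is stable in $M$, there is $y\ge0$ supported on $S$, with $y(S)=\theta$, such that every $z\ge0$ supported on $S$ satisfies*

$$\langle a,z\rangle=\sum_{j\in S}y_j\int_0^1\frac{z(B_j(t))}{x(B_j(t))}dt\ \ge\ \sum_{j\in S}y_j\frac{g_j(z)}{v_j}.\tag{3}$$

*Moreover:*

- *$y(A)\le G(A)$ for $A\subseteq S$; in particular $y_j\le v_j$.*
- *$t\,y(B)\le x(B)$ for every ball $B$ of radius $t\le 1$.*
- *$y_j\int_0^1dt/x(B_j(t))\le1$ for $j\in S$.*
- *$y_jd_{jk}\le\phi_{jk}(d_{jk})$ for distinct $j,k\in S$ with $v_j\le v_k$.*

*Proof.* On vectors $z$ with support exactly $A$, each $\log g_j$ with $j\in A$ is concave. The Jacobian of $(\log g_j)_{j\in A}$ is

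$$J=\int_0^1\sum_B\frac{\mathbf 1_B\mathbf 1_B^\top}{z(B)}\,dt,$$

where $B$ runs over the radius-$t$ balls of $A$. It is positive definite, so this map is injective.

Maximize $\langle a,z\rangle$ over the compact set $\{z\in\mathbb R_+^S:g_j(z)\le v_j\text{ for all }j\in S\}$. Take a maximizer with minimal support $A$. Suppose the constraint of some $j\in A$ is slack. By concavity, $z+sJ^{-1}\mathbf 1_j$ is feasible for small $s>0$, and for all $s<0$ while it stays nonnegative. The objective is therefore constant on this line. Decreasing $s$ until a coordinate vanishes contradicts minimality.

So all constraints on $A$ are tight, and $z=x^A$ by injectivity. By (2) and stability, the maximum is $\theta$ and is attained at $x$. Evaluate $J$ at $x$ and set $y=J^{-1}a$. Since $x-sJ^{-1}\mathbf 1_j$ is feasible for small $s>0$, we have $y_j\ge0$. The equality in (3) says $a=Jy$, and the inequality is Jensen's.

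Substituting $z=x$, $x^A$, $x\mathbf 1_B$ and $\mathbf 1_j$ in (3), and using $a\le1$, gives $y(S)=\theta$ and the first three bounds. For the last, let $d=d_{jk}$. Since ball masses increase with $t$,

$$\int_0^d\log x(B_j(t))dt=\mu_j-\int_d^1\log x(B_k(t))dt\le\mu_j-(1-d)\mu_k=d\log\phi_{jk}(d).$$

Now apply Jensen's inequality on $[0,d]$ in the third bound. □

**Corollary 1.** *If $S$ is stable in $M$, and $v'\ge v$ and $d'\ge d$ on $S$, then $R_{M'}(S)\ge R_M(S)$.*

Indeed $g_j(x'^S)\ge g'_j(x'^S)=v'_j\ge v_j$, so (2) and (3) apply.

The next lemma replaces lower bounds on the model parameters.

**Lemma 4.** *Let $M\in\mathcal M_\Delta$. Every $j\in S_M$ has $v_j\ge\Delta$. For distinct $j,k\in S_M$, with $n_{jk}=|S_M\cap B_j(d_{jk})|$,*

$$v_jd_{jk}\ge\frac\Delta\Lambda,\qquad|\mu_j-\mu_k|\le\Lambda d_{jk},\qquad\omega_{jk}(t)\le\frac{2\Lambda t}{\Delta\sqrt{n_{jk}}}\quad(t\ge d_{jk}).$$

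*Proof.* Let $S=S_M$. Deleting $j$ loses at least $\Delta$ and at most $P_S(j)\le x_j$. Thus $v_j\ge x_j\ge\Delta$ and $|S|\le1/\Delta$. By (1), $\phi_{jk}(d_{jk})\ge\Delta$, which gives the second bound.

Let $l$ be nearest to $j$ in $S\setminus\{j\}$, let $s=d_{jl}$, and put $z=x^{S\setminus\{j\}}$. In (3), each term $i\ne j$ is at least $y_i$. Write $u(t)=z(B_l(t))/x(B_l(t))\le N/\Delta$. Lemma 1(a) gives $\int_0^1\log u=0$. Therefore

$$\Delta\le\theta-\langle a,z\rangle\le y_j\Big(1-\int_s^1u\Big)\le y_j\Big(s+\int_0^s\log u\Big)\le y_js\Lambda.$$

This gives the first bound. Summing it over the members of $S\cap B_j(d_{jk})$ gives $d_{jk}\ge n_{jk}\Delta/\Lambda$. Hence $d_{jk}^2v_j\ge n_{jk}\Delta^2/\Lambda^2$. Together with $\phi_{jk}(t)\ge\Delta\ge n_{jk}\Delta^2$, this gives the third bound. □

### 4.1 A Two-phase Search-and-Duel Algorithm

Our main lemma says that models which nearly agree about every experiment must mostly agree about the answer. We prove it in Section 4.2.

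**Lemma 5 (consensus).** *There is an absolute constant $C_0$ for which the following holds with $\sigma=\Delta/(C_0\Lambda^{C_0}\sqrt N)$. Let $\pi$ be a finitely supported distribution on $\mathcal M_\Delta$. Suppose that independent $M,M'\sim\pi$ satisfy $\mathbb E\,h_A(M,M')^2\le\sigma^2$ for every feasible $A$. Then some assortment is optimal with $\pi$-probability greater than $1/2$.*

We also need a finite set of representative models.

**Lemma 6.** *For $\eta\in(0,1)$ there is $\mathcal N\subseteq\mathcal M_\Delta$ of size at most $(N/\eta)^{CN}$ with the following property. Each $M\in\mathcal M_\Delta$ has a representative $M'\in\mathcal N$ with $S_{M'}=S_M$ and $\|P_A-P'_A\|_\infty\le\eta$ for all $A$.*

*Proof.* Make the tree binary by splitting nodes into nodes of equal dissimilarity. Classify models by their tree, their optimal assortment, the order of their weights, and the following quantities rounded down to multiples of $\eta'$:

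$$v_j,\qquad\lambda_{\rm root},\qquad\lambda_c/\lambda_u\ \ (c\text{ a child of }u),\qquad\beta_{jk}=e^{-|\mu_j-\mu_k|/d_{jk}}.$$

For a fixed tree and order, the roundings are determined by the signs of $O(N^2/\eta')$ affine functions of $(\mu,\lambda)\in\mathbb R^{2N-1}$. So there are at most $(N/\eta')^{CN}$ classes. Choose one model from each nonempty class.

Fix $A$. If $j$ is the heaviest offered item below $u$, let $z_u=(\log G_u(A)-\mu_j)/\lambda_u\in[0,\log N]$. Set $z=\lambda=0$ at leaves. Then

$$z_u=\log\sum_c\beta_c\,e^{(\lambda_c/\lambda_u)z_c},$$

summed over the children that meet $A$. Here $\beta_c=1$ for the child containing $j$. For the other child, $\beta_c=\beta_{jk}$, where $k$ is its heaviest offered item. The buyer's transition probabilities are proportional to these summands.

The sum is at least $1$, and $z_u$ is 1-Lipschitz in $(z_c)$ for the maximum norm. By induction, each $z_u$ varies by at most $2N^2\eta'$ within a class. Thus $G(A)$, the transition probabilities and $P_A$ vary by at most $CN^C\eta'$. Take $\eta'=\eta/(CN^C)$. □

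The first phase produces a candidate for each guess of the gap. It repeatedly offers the assortment that best separates plausible models with different answers.

**Algorithm 1: Split-EST$(\Delta,T)$**

1. Take $\sigma$ from Lemma 5. Take $\mathcal N$ from Lemma 6, with $\eta$ defined by $3(N+1)\sqrt\eta=\sigma^2/4$. Set $W(M)=1$ on $\mathcal N$.
2. Repeat $T$ times:
   - Offer a feasible $A$ maximizing $\sum_{S_M\ne S_{M'}}W(M)W(M')\,h_A(M,M')^2$.
   - Observe the choice $c$, and multiply each $W(M)$ by $\sqrt{P_A(c)+\eta}$, computed under $M$.
3. Return $S_M$ for a model of largest weight, or $\emptyset$ if $\mathcal N$ is empty.

The second phase compares the candidates directly.

**Algorithm 2: FB-NL$(T)$**

1. Set $I=\lceil\log_2T\rceil+1$ and $T_i=\lfloor T/(6i^2)\rfloor$.
2. For $i=1,\dots,I$, let $S_i=$ Split-EST$(2^{-i},T_i)$.
3. Set $S=S_I$. For $i=I-1,\dots,1$, offer $S$ and $S_i$ each $T_i$ times, and let $S$ be the one with larger observed revenue.
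4. Return $S$.

The number of offers is at most $3\sum_iT_i\le T$.

**Theorem 1.** *For every $2\le K\le N$, every $\Delta>0$ and every $M\in\mathcal M_\Delta$, FB-NL has*

$$e_T\le\exp\Big(CN\Lambda-\frac{T\Delta^2}{CN\Lambda^C}\Big).$$

*Proof.* We bound the error of each phase.

**Correctness and Probability of Split-EST.** Suppose the true model lies in the class being searched. Define

$$\Psi=\sum_{S_M\ne S_{M'}}W(M)W(M').$$

If this sum is empty, no error is possible. Otherwise let $\nu$ be the distribution on ordered pairs proportional to its terms, and let $\pi$ be its marginal. Under $\nu$, the events $S_M=S$ and $S_{M'}=S$ are disjoint and equally likely. So no answer has $\pi$-probability above $1/2$. By Lemma 5, some feasible $A$ has $\mathbb E_{\pi\otimes\pi}h_A^2>\sigma^2$.

To pass from $\pi\otimes\pi$ to $\nu$, take any real function $f$ on $\mathcal N$ and shift it so that $\sum_MW(M)f(M)=0$. Then

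$$\Psi\,\mathbb E_\nu[f(M)f(M')]=-\sum_S\Big(\sum_{M:S_M=S}W(M)f(M)\Big)^2\le0.$$

Hence $\mathbb E_\nu(f(M)-f(M'))^2\ge2\mathbb E_\pi f^2\ge\mathbb E_{\pi\otimes\pi}(f(M)-f(M'))^2$. Applying this to each coordinate of $\sqrt{P_A}$ shows that the offered assortment has $\mathbb E_\nu h_A^2>\sigma^2$.

For any two models,

$$\sum_c\sqrt{(P_A(c)+\eta)(P'_A(c)+\eta)}\le1-h_A^2/2+\sigma^2/4.$$

So the next value of $\Psi$, summed over the possible outcomes, is at most $(1-\sigma^2/4)\Psi$. The final value, summed over all histories, is at most $|\mathcal N|^2e^{-\sigma^2T/4}$.

Let $M$ represent the true model. Each history has probability at most its final $W(M)^2$. If the output is wrong, a model with another answer has weight at least $W(M)$, and so $W(M)^2\le\Psi$. The error is therefore at most $\exp(CN\Lambda-\sigma^2T/4)$.

**Correctness and Probability of the Duels.** Let $i=\lfloor\log_2(1/\Delta)\rfloor+1$. If $i>I$, the theorem is trivial. Otherwise $S_i=S_M$ except with the probability just bounded, at budget $T_i$. By Hoeffding's inequality, $S_M$ then loses one of its at most $i$ duels with probability at most $i\,e^{-T_i\Delta^2/2}$. Since $i\le C\Lambda$, the theorem follows. □

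### 4.2 Proof of the Consensus Lemma

Draw independent models $M,\tilde M,M',M'',M^1,\dots,M^m$ from $\pi$, where $m=\lceil\log_2(100N^2)\rceil$. Put

$$d^\vee=\max_id^i,\qquad d^*=\max(d,\tilde d),\qquad M^*=(v,d^*).$$

Let $S$ maximize $R_{M^*}$ among the subsets of $S_M$. It depends only on $M$ and $\tilde M$. We will show that $S$ is probably optimal for $M'$.

Set $\varepsilon=\sqrt N\sigma$ and $\alpha=c_0/\Lambda^2$, for a small absolute constant $c_0$. No implied constant below depends on $C_0$, which is chosen last. Thus any quantity shown to be $\lesssim\varepsilon/\Delta$ may be assumed to be at most $\alpha/4$. Each use of Markov's inequality is allowed failure probability $1/100$.

**Step 1: typical events.** Order the items uniformly at random. For each dyadic $\tau\in[\Delta/(2\Lambda),1]$, form buckets $\{c:\mu^1_c\in[b\tau,(b+1)\tau)\}$ for $b\in\mathbb Z$. A bucket is *near* $j$ if its interval comes within $3\Lambda\tau$ of $\mu_j^1$.

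Let $L_j$ contain each item $c\ne j$ that comes first in the intersection of a near bucket with some ball $B_j^\vee(t)$. There are $O(\Lambda^2)$ near buckets. A nested family of sets has at most $1+\log N$ distinct first elements in expectation. Hence $\mathbb E|L_j|\lesssim1$.

Let $\bar D_{jc}(\hat M)$ be the Euclidean distance of $(\sqrt{\hat P_{\{j\}}},\sqrt{\hat P_{\{c\}}},\sqrt{\hat P_{\{j,c\}}})$ from its $\pi$-mean. Its mean square is at most $3\sigma^2/2$. Define

$$\xi_j=\sigma+\max_{c\in L_j}\big[\bar D_{jc}(M)+\bar D_{jc}(\tilde M)\big],$$

with an empty maximum equal to zero. With probability at least $0.96$, all of the following hold.

1. Every drawn model $\hat M$ has $\sum_j(\sqrt{\hat v_j}-\sqrt{v_j})^2\lesssim\varepsilon^2$.
2. Every pair $\{j,c\}$ has some $i$ with $\bar D_{jc}(M^i)\le2\sigma$.
3. $\sum_{j\in[N]}\xi_j^2\lesssim\varepsilon^2$.
4. Any two drawn models other than $M$ have $D_{jk}^2\lesssim n_{jk}\varepsilon^2$ for all distinct $j,k\in S_M$.

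Event 2 fails with probability at most $N^22^{-m}$. The others follow from Markov's inequality. For event 3, the lists are independent of $M$ and $\tilde M$. For event 4, condition on $M$ and consider $\sum_{j\ne k}D_{jk}^2/n_{jk}$, using $\sum_k1/n_{jk}\le\log N$.

We work on these events. Event 1 and Lemma 4 give, for every drawn $\hat M$ and every $j\in S_M$,

$$|\hat\mu_j-\mu_j|\le\alpha\quad\text{and}\quad|\hat\mu_j-\mu_j|\le\alpha d_{jk}\quad(k\in S_M\setminus\{j\}).\tag{4}$$

**Step 2: dissimilarities agree on $S_M$.** Write $\omega_{j\to k}=\omega_{jk}(d^*_{jk})$ if $v_j\le v_k$, and $\omega_{j\to k}=v_j^{-1/2}$ otherwise.

Take distinct $j,k\in S_M$ with $v_j\le v_k$. Let $t=d^*_{jk}$, attained by $\hat M\in\{M,\tilde M\}$, and choose a dyadic $\tau\le t<2\tau$. By Lemma 4 and (4), the bucket of $k$ at scale $\tau$ is near both $j$ and $k$. Let $c$ be its first item in the ball $B_k^\vee(d^\vee_{jk})=B_j^\vee(d^\vee_{jk})$. Since $v_c^1\ge v_k/C$, the argument for (4) also gives $|\hat\mu_c-\mu_k|\le Ct$.

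By the ultrametric inequality, $\hat d_{lc}\ge t$ for some $l\in\{j,k\}$. Then $c\in L_l$, and $d^i_{lc}\le d^\vee_{jk}$ for all $i$. Apply Lemma 2 on $\{l,c\}$ to $\hat M$ and the model $M^i$ from event 2. This gives

$$d^*_{jk}-d^\vee_{jk}\le C(\xi_j\omega_{j\to k}+\xi_k\omega_{k\to j}).\tag{5}$$

By Lemma 4 and event 3, the right side is $\lesssim t\varepsilon/\Delta$. So $t'=\min(t,d^\vee_{jk})\ge(1-\alpha)t$. As $|\mu_j-\mu_k|\le\Lambda t$, we have $\omega_{jk}(t')\le C\omega_{jk}(t)$.

Now apply Lemma 2 at $t'$ to $M'$ and the model attaining $d^\vee_{jk}$. With $\zeta_{jk}=\max_iD_{jk}(M^i,M')$, we obtain

$$d^*_{jk}-d'_{jk}\le C\big[(\xi_j+\zeta_{jk})\omega_{j\to k}+(\xi_k+\zeta_{jk})\omega_{k\to j}\big].\tag{6}$$

By event 4 and Lemma 4, this is again $\lesssim t\varepsilon/\Delta$. Conversely, if $d'_{jk}>d^*_{jk}$, Lemma 2 for $M'$ and $\tilde M$ gives $d'_{jk}-\tilde d_{jk}\lesssim d'_{jk}\varepsilon/\Delta$. The same arguments apply to $M''$. Therefore

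$$|d'-d^*|\le\alpha d^*\quad\text{and}\quad|d''-d^*|\le\alpha d^*\quad\text{on }S_M.\tag{7}$$

**Step 3: demands agree on $S_M$.** Fix $j\in A\subseteq S_M$. Let $f(t)=U^*(A\cap B^*_j(t))-\mu_j$, and let $\hat f$ be the corresponding function for $M'$. By Lemmas 1(d) and 4, $0\le f(t)\le2\Lambda t$, and $f(t)=0$ for $t<\Delta/\Lambda$.

The entropy integral in Lemma 1(d) is increasing and homogeneous of degree one in $d$. It is at most $\log N$ times the diameter. So by (4) and (7), $|U'-U^*|\le\alpha\Lambda s$ on subsets of $S_M$ with $d^*$-diameter $s>0$. It follows that

$$f\Big(\frac t{1+\alpha}\Big)-C\alpha\Lambda t\le \hat f(t)\le f\Big(\frac t{1-\alpha}\Big)+C\alpha\Lambda t.$$

Both functions vanish below $\Delta/(2\Lambda)$. Integrating against $t^{-2}$ above this point, Lemma 1(b) gives

$$|\log x_j'^A-\log x_j^{*A}|\le C\alpha\Lambda^2\le\log2,\qquad x_j^{*A}\ge e^{-C\Lambda^2}.$$

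Thus $x^A$, $G(A)$ and $P_A$ agree up to constant factors across $M^*$, $M'$ and $M''$.

**Step 4: the revenue loss.** Corollary 1 gives $\theta:=R_{M^*}(S)\ge\theta_M$. Take $x,y$ from Lemma 3 for $(M^*,S)$. Put $q=P^*_S$ and $x'=x'^S$. From now on all balls are intersected with $S$. By (3) and Lemma 1(a),

$$\theta-\langle a,x'\rangle\le\sum_jy_j\Big[\mu_j-\mu'_j+\int_0^1\log\frac{x'(B'_j(t))}{x'(B^*_j(t))}dt\Big].$$

Since $y_j\le v_j$ and $y(S)\le1$, event 1 and Cauchy–Schwarz give $\sum_jy_j|\mu_j-\mu'_j|\lesssim\varepsilon$. For the integral, use $\log(1/u)\le(1-u)(1+\log(1/u))$ with $u=x'(B'_j\cap B^*_j)/x'(B'_j)\ge e^{-C\Lambda^2}$. Together with (2), this gives

$$\theta-R_{M'}(S)\lesssim\varepsilon+q_0\sum_{j\ne k}y_jx_k\int_0^1\frac{\mathbf 1[d'_{jk}\le t<d^*_{jk}]}{x(B'_k(t))}dt.\tag{8}$$

Let $O_{jk}=B''_j(d''_{jk})$ be the smallest ball of $M''$ containing $j$ and $k$. Ordering items by their $d''$-distance from $j$ shows that

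$$\sum_{k\ne j}\frac{x_k}{x(O_{jk})}\le\log\frac{x(S)}{x_j}\lesssim1.\tag{9}$$

We split the integral in (8) according to whether $x(B'_k(t))\ge x(O_{jk})/2$.

**Step 5: neighbors that $M''$ predicts.** Put $w_{jk}=(y_jx_k+y_kx_j)/x(O_{jk})$. By (6), the part with $x(B'_k(t))\ge x(O_{jk})/2$ is at most

$$C\sum_{j\ne k}w_{jk}(\xi_j+\zeta_{jk})\,\omega_{j\to k}.\tag{10}$$

By (9), $\sum w_{jk}\lesssim1$. We claim that $\sum_kw_{jk}\omega_{j\to k}^2\lesssim1$ for every $j$. For the terms with $y_jx_k$, this follows from (9), because Lemma 3 gives $y_j\omega_{j\to k}^2\le4$.

For the terms with $y_kx_j$, divide the indices $k$ into $O(\Lambda^2)$ groups by the dyadic size of $x(O_{jk})$. Fix a group, let $s$ be its largest value of $d''_{jk}$, and let $O=B''_j(s)$. The group has total weight at most $2x_jy(O)/x(O)$. We bound this in two ways.

- By (7), $O$ is a union of $d^*$-balls of radius $s/2$. Hence $y(O)\le2x(O)/s$.
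- By Lemma 3, Step 3 and Lemma 1(c) for $M''$, we have $x_jy(O)/x(O)\le x_jG^*(O)/x(O)\le Cx_j''^{O}\le Cv_j$.

So the weight is at most $C\min(v_j,x_j/s)$. By (1), $\omega_{j\to k}^2\le C(1/v_j+s^2/x_j)$ within the group. Each group contributes $O(1)$, which proves the claim.

The numbers $w_{jk}\omega_{j\to k}^2$ depend only on $M,\tilde M,M''$, so they are independent of $\zeta$. By Markov's inequality, with probability at least $0.99$,

$$\sum w_{jk}\omega_{j\to k}^2\zeta_{jk}^2\lesssim\sigma^2\sum w_{jk}\omega_{j\to k}^2.$$

The claim, event 3 and Cauchy–Schwarz now show that (10) is $\lesssim\varepsilon$.

**Step 6: neighbors that $M''$ misses.** If $x(B'_k(t))<x(O_{jk})/2$, then half the mass of $O_{jk}$ lies on items $l$ with $d'_{lk}>t$. The remaining part of (8) is therefore at most

$$2q_0\sum_{j\ne k}y_jx_k\sum_{l\in O_{jk}}\frac{x_l}{x(O_{jk})}\int_0^1\frac{\mathbf 1[d'_{jk}\le t<d'_{lk}]}{x(B'_k(t))}dt.$$

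Fix one of the $O(\Lambda)$ dyadic scales $\tau$, and keep the terms with $\tau\le d^*_{jk}<2\tau$. Call the $d^*$-balls of radius $\tau/2$ *blocks*. By (7), the coefficient of $y_jx_k$ depends only on the blocks of $j$ and $k$. Lemma 3 thus lets us replace $y_j$ by $2x_j/\tau$. Since $O_{jl}\subseteq O_{jk}$, these terms total at most

$$4\sum_{j\ne l}\frac{q_jx_l}{x(O_{jl})}\sum_Qs_{jl}(Q),\qquad s_{jl}(Q)=\frac1\tau\int_{d'_{jk}}^{d'_{lk}}\frac{x(Q)}{x(B'_k(t))}dt.\tag{11}$$

Here $Q$ runs over blocks whose members $k$ satisfy $\tau\le d^*_{jk}<2\tau$, $l\in O_{jk}$ and $d'_{lk}>d'_{jk}$. Such a block contains neither $j$ nor $l$, and $d'_{lk}\le3\tau$ by (7).

For a union of blocks $A$ containing $j$ and $l$, define

$$F(A)=\log\frac{P''_A(j)}{P''_A(l)}-\log\frac{P'_A(j)}{P'_A(l)}.$$

Add an absent block $Q$ from (11) to $A$. By Lemma 1(b), $\log x_j^A$ falls by $\int_0^1\delta_j(t)t^{-2}dt$, where $\delta_j(t)\ge0$ is the increase in $U(A\cap B_j(t))$.

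In $M''$, $\delta_j$ vanishes below $d''_{jk}$ and equals $\delta_l$ from there on. So the first ratio in $F$ does not fall. In $M'$, $\delta_l$ vanishes below $d'_{lk}$ and equals $\delta_j$ from there on. Hence, with $\delta_j$ computed in $M'$,

$$F(A\cup Q)-F(A)\ge\int_{d'_{jk}}^{d'_{lk}}\delta_j(t)\,t^{-2}dt.$$

Let $A_t=A\cap B'_j(t)$. Apply Lemma 1(d) to $A_t\cup Q$, with $p$ the conditional purchase distribution of $A_t$. Then $\delta_j(t)$ equals the KL integral. No $d'$-ball of radius at most $\tau/4$ meets both $A_t$ and $Q$. At those radii, the KL divergence is at least the share of $Q$ among purchases from $A_t\cup Q$. By Lemma 1(b,c),

$$\delta_j(t)\ge\frac\tau4\cdot\frac{x'(Q)}{x'(B'_k(t))}.$$

Therefore $F(A\cup Q)-F(A)\ge s_{jl}(Q)/C$.

Now let $A$ contain each block independently with probability $1/2$, and let $\chi_Q=\pm1$ record whether it contains $Q$. Conditionally on $j,l\in A$, the signs appearing in (11) are orthonormal. Under this conditioning,

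$$\sum_Qs_{jl}(Q)\le C\,\mathbb E_A\Big[F\sum_Q\chi_Q\Big]\le C\sqrt{N\,\mathbb E_AF^2}.$$

Let $\rho_j^2$ be the unconditional mean over $A$ of $(\sqrt{P'_A(j)}-\sqrt{P''_A(j)})^2$. The conditioning event has probability at least $1/4$. When $j\in A$, both $P'_A(j)$ and $P''_A(j)$ are at least $q_j/C$. The last display is thus at most $C\sqrt N(\rho_j/\sqrt{q_j}+\rho_l/\sqrt{q_l})$.

The weights in (11) are symmetric, with row sums $\lesssim q_j$ by (9). So (11) is

$$\lesssim\sqrt N\sum_j\sqrt{q_j}\,\rho_j\le\sqrt{N\,\mathbb E_Ah_A(M',M'')^2}.$$

The set $A$ is feasible, and its law depends only on $M$ and $\tilde M$. By Markov's inequality, the sum over all scales is $\lesssim\varepsilon$ with probability at least $0.99$.

**Step 7: conclusion.** With probability at least $0.9$, we have $R_{M'}(S)>\theta_M-\Delta/2$. In particular $\theta_{M'}>\theta_M-\Delta/2$. By symmetry, $\theta_M>\theta_{M'}-\Delta/2$ also has probability at least $0.9$.

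So with probability at least $0.8$ we have $R_{M'}(S)>\theta_{M'}-\Delta$, which forces $S=S_{M'}$. As $S$ is independent of $M'$, some fixed assortment has $\pi$-probability at least $0.8$. □

**Remarks.** Theorem 1 holds for any downward-closed family of assortments that contains all pairs, since the proof uses nothing else about feasibility. Split-EST takes exponential time, and its bound becomes informative at $T=\tilde O(N^2/\Delta^2)$. We next address smaller budgets.

### 4.3 A Nearly Linear Budget for Fixed Capacity

Our second subroutine offers only singletons and pairs. It enumerates feasible assortments rather than models. Its analysis needs a perturbation bound that holds without a gap.

**Lemma 7.** *Let $S$ be stable in $M$, with $|S|\le K$, and let $0<\gamma\le1/2$. Suppose that on $S$ we have $0\le\sqrt{v_j}-\sqrt{v'_j}\le\gamma$ and $0\le d_{jk}-d'_{jk}\le\gamma\,\omega_{jk}(d_{jk})$. Then*

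$$R_{M'}(S)\ge R_M(S)-CK^2\gamma\log(1/\gamma).$$

*Proof.* Write $x'=x'^S$ and $b_j(t)=x(B_j(t))$. By (2) and (3), it suffices to bound the sum of

$$Z_j=y_j\int_0^1\big(1-x'(B_j(t))/b_j(t)\big)dt\le y_j.$$

We may assume $y_j>4\gamma$, in which case $y_j(\mu_j-\mu'_j)\le C\gamma$. Insert the identity $\int_0^1\log(x'(B'_j)/b_j)dt=\mu'_j-\mu_j$. Then use $1-u+\log(u+z)\le2\log(1+z)$ for $u,z\ge0$, and the subadditivity of $\log(1+z)$. This gives

$$Z_j\le C\gamma+2\sum_{k\ne j}Z_{jk},\qquad Z_{jk}=y_j\int_{d'_{jk}}^{d_{jk}}\log\Big(1+\frac{x'_k}{b_j(t)}\Big)dt.$$

Let $d=d_{jk}$, $\delta=d-d'_{jk}$ and $\phi=\phi_{jk}(d)$. Lemma 3 gives $b_j(t)\ge ty_j$ and $y_j\int dt/b_j\le1$. Hence

$$Z_{jk}\le\int_0^{y_j\delta}\log(1+1/u)\,du,\qquad Z_{jk}\le2x'_k\,\delta/d.$$

The first bound is $O(\gamma\log(1/\gamma))$ whenever $y_j\delta\le C\gamma$. That holds in each of these cases:

- $v_j\le v_k$, by Lemma 3;
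- $d\le2\gamma/\sqrt{v_j}$, since $y_j\le v_j$;
- $v_k<v_j$ and $\phi\ge d^2v_j$, since then $v_k\ge d^{2d}v_j\ge v_j/3$ and $\omega_{jk}(d)\le3/\sqrt{v_j}$.

In the remaining case, $\mu'_j\ge\mu_j-Cd$, so (1) gives $x'_k\le C\phi$. Also $\phi\le\min(v_k,d^2)\le d\sqrt{v_k}$. The second bound is then at most $C\gamma$. □

Set $\gamma=\Delta/(C_1K^2\Lambda)$ for a large constant $C_1$. To *probe* a singleton or pair is to offer it $\lceil C\Lambda/\gamma^2\rceil$ times, unless this has already been done in the current run. A model *fits* a probe if its choice distribution is within Hellinger distance $\gamma$ of the empirical one.

Let $\hat v_j$ be the largest weight that fits $\{j\}$. Let $\hat d_{jk}$ be the supremum of the dissimilarity over two-item models that fit $\{j\}$, $\{k\}$ and $\{j,k\}$. Use the value $1$ if nothing fits.

For a set $E$ of pairs, let $d^E_{jk}$ be the minimum, over paths from $j$ to $k$ in $E$, of the largest $\hat d$ on the path. Set it to $1$ if there is no path. This is an ultrametric. Define

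$$V_E(S)=\max_{A\subseteq S}R_{(\hat v,d^E)}(A),$$

and write $V(S)$ for this value when $E$ consists of the pairs inside $S$.

**Algorithm 3: one run of Pair-EST**

1. Probe all singletons. Let $\mathcal S$ be the family of feasible assortments.
2. Repeat $\lceil K\log_2(N+1)\rceil+5$ times, stopping if $\mathcal S$ is empty:
   - Draw $2N$ independent uniform members of $\mathcal S$. Probe the set $E$ of pairs inside them.
   - Let $\bar V$ be the largest $V(S)$ among all assortments drawn so far.
   - Delete every $S$ with $V_E(S)\le\bar V$ from $\mathcal S$.
3. Return a subset $A$ that attains $\bar V$.

Pair-EST$(\Delta,T)$ makes as many independent runs as the worst-case cost of a run allows, and returns the most frequent answer.

**Theorem 2.** *With Pair-EST in place of Split-EST, FB-NL satisfies, for every $M\in\mathcal M_\Delta$,*

$$e_T\le C\Lambda\exp\Big(-\frac{T\Delta^2}{CNK^7\Lambda^6}\Big).$$

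*Proof.* Denote the true model by $M'$. Consider one run, with the outcomes of all possible probes drawn in advance. By Chernoff bounds, $M'$ fits all of them with probability at least $0.95$. Assume that it does. Then $\hat v\ge v'$ and $\sqrt{\hat v_j}-\sqrt{v'_j}\le C\gamma$. By the ultrametric inequality, $d^E\ge d'$ for every $E$.

For $t\le\hat d_{jk}$ we also have $t-d'_{jk}\le C\gamma\,\omega_{jk}(t)$, with $\omega$ computed from $\hat v$. This is trivial if $t\le C\gamma/\sqrt{\min(\hat v_j,\hat v_k)}$. Otherwise every fitting model has log-weights within $O(t)$ of $\log\hat v$, and Lemma 2 applies.

Each round halves $|\mathcal S|$ in expectation. To see this, draw $2N+1$ members and take a minimum spanning forest of their pairs under $\hat d$. Mark one draw containing each forest edge, and one draw with the largest $V$. At most $N$ draws are marked.

Let $S$ be an unmarked draw, and let $E$ be the pairs inside the other draws. Then $d^E\le\hat d$ on $S$, so Corollary 1 gives $V_E(S)\le V(S)$. The other draws would thus delete $S$. By exchangeability, a uniform member survives with probability at most $N/(2N+1)$. Hence $\mathcal S$ ends empty with probability at least $31/32$.

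When $S_{M'}$ is deleted, Corollary 1 gives $\bar V\ge V_E(S_{M'})\ge\theta_{M'}$. The returned set is stable in the model that defines $\bar V$. By Lemma 7, its true revenue is at least $\bar V-\Delta/2$, so it equals $S_{M'}$.

A run therefore succeeds with probability at least $0.9$, using $O(NK^7\Lambda^4/\Delta^2)$ offers. Hoeffding's inequality for the vote, followed by the analysis of the duels, completes the proof. □

## 5 Discussion on Lower Bound

We use the Bretagnolle–Huber inequality and the divergence decomposition [Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1]. If $M$ and $M'$ have different answers, an algorithm errs on one of them with probability at least

$$\tfrac14\exp\Big(-\sum_A\mathbb E_M[\text{offers of }A]\,\mathrm{KL}(P_A\|P'_A)\Big).$$

**Theorem 3.** *Let $2\le K\le N/2$ and $\Delta\le1/(400N)$. There are rewards and a two-level tree with fixed dissimilarities for which the following holds. For every $T$ and every algorithm, even one given the tree and its dissimilarities, some choice of weights gives a model in $\mathcal M_\Delta$ with*

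$$e_T\ge\tfrac14\exp(-7500\,T\Delta^2/N).$$

*Proof.* The root has dissimilarity $1$. It has $K-1$ *filler* leaves, each with reward $1$ and weight $1/(4(K-1))$. Its other child is a nest of dissimilarity $\lambda$ containing $n=N-K+1$ *rivals*. Rival $i$ has base weight $u_i=\frac14+\frac i{4n}$ and reward $\frac14+\frac1{16u_i}$.

Let $\kappa=50\Delta$. Model $M_1$ multiplies the weight of rival $1$ by $1+\kappa$. For $i\ge2$, model $M_i$ also multiplies the weight of rival $i$ by $1+2\kappa$. The rivals have the same strict order of weights in all these models.

As $\lambda\to0$, an assortment behaves like an MNL assortment containing its fillers and its heaviest rival. Take all fillers together with one rival whose weight was multiplied by $1+z$. This assortment earns

$$\frac14+\frac{z/16}{5/4+u_i(1+z)}\in\Big[\frac14+\frac z{30},\ \frac14+\frac z{24}\Big].$$

Every other feasible assortment omits a filler or has no rival, and earns less than $1/4$ in the limit. So each limiting gap is at least $\kappa/15-\kappa/24>\Delta$.

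Offered rivals other than the heaviest have probabilities exponentially small in $1/\lambda$, and log-likelihood ratios $O(1/\lambda)$. Their contribution to the KL divergence tends to zero. Scaling one MNL weight by $1+2\kappa$ gives divergence at most $\kappa^2/2$. We can thus fix $\lambda>0$, independently of $T$, so that all gaps exceed $\Delta$ and

$$\mathrm{KL}(P_A^{M_1}\|P_A^{M_i})\le\kappa^2\,\mathbf 1[i\text{ is the heaviest rival in }A]+\kappa^2/N.$$

Under $M_1$, some $i\ge2$ is the heaviest offered rival at most $T/(n-1)\le2T/N$ times in expectation. For this $i$, the total divergence is at most $3\kappa^2T/N$. □

In this range, Theorems 1 and 3 determine the minimax exponent as $\tilde\Theta(\Delta^2/N)$, whether or not the tree is known. For fixed $K$, Theorems 2 and 3 also determine the budget needed for error $\delta\le1/8$ as $\tilde\Theta(N\Delta^{-2}\log(1/\delta))$.

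Unknown nests do change which algorithms can reach this rate.

**Proposition 1.** *Let $K=2$, $N\ge3$ and $r\equiv1$, and let $\Delta$ be below a small absolute constant. Every non-adaptive algorithm has $e_T\ge\frac14\exp(-CT\Delta^2/N^2)$ on some model in $\mathcal M_\Delta$. Every algorithm that offers only singletons has $e_T\ge1/2$ on some such model.*

*Proof.* Choose a pair $\{i,j\}$ offered at most $T/\binom N2$ times in expectation, and a third item $k$. Give $i,j,k$ the weights $1$, $\frac12$ and $\frac12-7\Delta$, and give all other items weight $\frac14$. Under MNL the answer is $\{i,j\}$.

Now put $i$ and $j$ in a nest, with dissimilarity $1-O(\Delta)$ chosen so that $G(\{i,j\})=\frac32-14\Delta$. The answer becomes $\{i,k\}$. Both gaps are at least $\Delta$. The two models differ on only one feasible assortment, $\{i,j\}$, where the divergence is $O(\Delta^2)$. Both claims follow. □

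## 6 Conclusions

We answered the question of [Fang, 2022] on pure exploration with nested structures, for trees that are unknown and of arbitrary depth. For $K\le N/2$ and small gaps, the minimax error exponent is $\Delta^2/N$ up to logarithmic factors, the same as when the tree is known.

Three questions remain open. We do not know whether the prefactor in Theorem 1 can be removed without the polynomial loss in $K$ incurred by Theorem 2. We do not know whether the optimal exponent can be reached in polynomial time for large $K$. Finally, our bounds depend on the instance only through $\Delta$, and a version with a separate gap for each item would be stronger.
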